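# Copula-Granger Inference under Drifting Marginals and Hidden Confounders: Sharp Rates for Estimation and Graph Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula-Granger learns temporal dependencies among $n$ time series that are monotone transformations of a sparse Gaussian autoregression. Bahadori and Liu stated the error rate $\sqrt{s\log(nL)/T}$ for it, where $s$ is the sparsity, $L$ the maximal lag and $T$ the sample length. Their model has time-invariant transformations and no hidden common causes. We let every series have a different unknown transformation at every time, which also covers non-linear hidden confounding. If the marginals drift by $\nu$ in root mean square over a logarithmic number of steps, a polynomial-time method has error of order $\sqrt{s\log(enL/s)/T}+s\nu^2$, and we prove a matching lower bound. For fixed $L$, the smallest coefficient size that permits exact recovery of the Granger graph is of order $\sqrt{\log n/T}+\min\{s\nu^2,\nu^{2/3}\}$. We also show that the original Winsorized estimator misses its stated rate even without drift.

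## 1 Introduction

Large collections of time series are seldom recorded under constant conditions. Climate variables follow seasons and trends, sensors age and are replaced, and activity on a social network surges after an event and then fades. Granger causality asks which series help to predict which others. The answer should not change merely because the scales on which the series are recorded have moved.

Bahadori and Liu [2] proposed Copula-Granger for non-linear dependence in high dimensions. Their main consistency result [2, Theorem 4.1] leaves two difficulties open: (i) each series must keep one marginal distribution throughout, and (ii) hidden common causes are excluded. The two are related. Given the path of a hidden driver, its effect appears as a movement of the marginals, and a method that pools ranks over time mistakes shared movement for causation.

We remove both restrictions and determine their exact cost. Our method, *Local Copula-Granger*, compares each observation only with the same series $H$ steps later. If the marginals at these two times differ by $\nu$ on average, the resulting bias is quadratic in $\nu$. The total movement over the sample is unrestricted. The main results are as follows.

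- The estimation error is of order $\sqrt{s\log(enL/s)/T}+s\nu^2$ (Theorem 4.1), and no method improves either term (Theorem 4.2).
- For fixed $L$, all edges and their delays can be recovered when the nonzero coefficients exceed a constant multiple of $\sqrt{\log n/T}+\min\{s\nu^2,\nu^{2/3}\}$. Below a smaller multiple, no method is reliable (Corollary 4.1). No irrepresentable condition is needed.

| Step | Results |
|---|---|
| Local comparisons have quadratic bias | Lemmas 3.1, 3.2 |
| They concentrate under arbitrary drift | Lemma 3.3 |
| The original estimator misses its rate | Proposition 4.1 |
| Upper and lower bounds match | Theorems 4.1, 4.2, Corollary 4.1 |

*Figure 1: The order of the results.*

Section 2 reviews the model and earlier work. Section 3 studies local comparisons, and Section 4 gives the method and its guarantees. Section 5 works out examples. Full proofs are in Section 7.

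## 2 Preliminaries and Related Work

Let $Z$ be a centered stationary Gaussian vector autoregression (VAR) in $\mathbb R^n$, $n\ge2$:
$$Z(t)=\sum_{l=1}^L B_lZ(t-l)+\epsilon(t),\qquad \operatorname{Var}Z_i(t)=1. \tag{2.1}$$
The innovation $\epsilon(t)$ is independent of the past and has a nonsingular covariance, which need not be diagonal. Put $d=nL$. Let $\beta_j\in\mathbb R^d$ hold the coefficients of equation $j$, and let $S_j$ be its support, with $|S_j|\le s$ and $1\le s\le d$. The sets $S_j$ list the edges of the Granger graph with their delays. Write $\rho_{ij}(h)=\mathbb E Z_i(t)Z_j(t-h)$ and $f(\omega)=\sum_h\rho(h)e^{-\mathrm ih\omega}$.

**Assumption 2.1.** *For some $\kappa\ge2$ and all $\omega$, we have $\kappa^{-1}I\preceq f(\omega)\preceq\kappa I$.*

This standard stability condition [4] is in force throughout. It replaces the incoherent design condition of [2], and it also controls dependence over time, which that condition does not.

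In the Granger non-paranormal (G-NPN) model of [2], one observes $X_i(t)=g_i(Z_i(t))$. Copula-Granger applies the Lasso to the Winsorized normal scores of [17]. For independent samples, optimal rates were later obtained from rank correlations [16, 5]. Most recently, Zhao [26] proved the rate $\sqrt{s\log d/T}$ for untruncated normal scores when $T\gtrsim s\log d$, with no bound on the $\ell_1$ norm of the coefficients.

For time series, [4, 15] analyze the Lasso when $Z$ is observed. Gaussian copula autoregressions are studied under low rank in [14], under sparsity in [10, 6], and with parametric count marginals in [9]. All of these results assume time-invariant marginals. We know of no earlier high-dimensional guarantee, or lower bound, for unknown time-varying transformations.

Differencing is a classical way to remove an *additive* trend, including in autoregressions [13]. Wang et al. [24] found its quadratic bias and a smoothness threshold of $1/4$ in variance estimation. Our lower bound shares their idea of a random trend that imitates noise. Pairwise comparisons remove latent effects that are constant across replicates in [23], and [11] treats a low-dimensional copula whose marginals depend on a covariate. In our problem the nuisance is an entire monotone function for each series and time.

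*Notation.* Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise. The norm $\|\cdot\|$ is Euclidean or operator norm, and $P_A$ is the projection onto the coordinates in $A$. The standard normal density, distribution function and upper tail are $\phi,\Phi,\bar\Phi$. For $\delta\in(0,1)$ put
$$\Lambda=\log(ed/\delta),\qquad \ell(k)=k\log(e+d/k).$$

## 3 Coping with drifting marginals and unobserved confounders

A small example shows what goes wrong with pooled ranks.

**Example 3.1.** Let $Z_1,Z_2$ be independent white noises and $X_i(t)=\Phi(Z_i(t))+\mathbf 1\{t>T/2\}$. The Granger graph is empty. Asymptotically, half of all pairs of times straddle the break and are concordant. Hence Kendall's tau between any two distinct lagged variables tends to $1/2$. The implied latent correlations tend to $2^{-1/2}$, and all four fitted VAR(1) coefficients tend to $\sqrt2-1$.

We measure a change of marginal by
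$$\Delta(F,G)=\sup_x\max\Big\{\big|\sqrt{F(x)}-\sqrt{G(x)}\big|,\ \big|\sqrt{1-F(x)}-\sqrt{1-G(x)}\big|\Big\}.$$
This is at most $1$. By the triangle inequality in $L^2$, it is also at most the Hellinger distance $\|\sqrt{dF}-\sqrt{dG}\|_2$. In particular,
$$\Delta\big(N(\mu,1),N(\mu',1)\big)\le|\mu-\mu'|/2. \tag{3.1}$$

**Definition 3.1 (Drifting G-NPN model).** *We observe $X_i(t)=g_{i,t}(Z_i(t))$ for $t=1,\dots,T$, where the $g_{i,t}$ are unknown and strictly increasing. Let $F_{i,t}$ be the distribution function of $X_i(t)$, and put $\Delta_{i,t}=\Delta(F_{i,t},F_{i,t+H})$. The model has drift at most $\nu\in[0,1]$ at lag $H$ if*
$$\max_i\frac1T\sum_{t=1}^{T-H}\Delta_{i,t}^2\le\nu^2 .$$

The setting of Copula-Granger has $\nu=0$. The functions $g_{i,t}$ need not be smooth. They may also be random, provided they are independent of $Z$, because we can condition on them. This covers $X_i(t)=g_i(Z_i(t),U(t))$ for an independent hidden process $U$ of any dimension and law. The target is then the Granger graph given $U$.

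Our method uses only the signs
$$\sigma_i(t)=\begin{cases}+1&\text{if }X_i(t)>X_i(t+H),\\-1&\text{otherwise.}\end{cases}$$
The first lemma shows that drift acts on a sign as a small threshold.

**Lemma 3.1.** *Let $D=(Z_i(t)-Z_i(t+H))/\sqrt2$ and $M=(Z_i(t)+Z_i(t+H))/\sqrt2$. There is a function $\zeta=\zeta_{i,t}$, either 1-Lipschitz or identically $+\infty$ or $-\infty$, such that $\sigma_i(t)=\operatorname{sign}(D-\zeta(M))$ almost surely. Moreover,*
$$\int\min\{1,\zeta(m)^2\}\,\phi(m)\,dm\le C\Delta_{i,t}^2 .$$

When $H$ exceeds the memory of $Z$, the differences $D$ are nearly independent of the sums $M$. The symmetry $D\mapsto-D$ then cancels the first-order effect of the thresholds.

**Lemma 3.2.** *Let $H\ge4\kappa^2L\log T$ and $|h|\le L$. Then $|\mathbb E\sigma_i(t)|\le C(\Delta_{i,t}+T^{-2})$ and*
$$\Big|\mathbb E\,\sigma_i(t)\sigma_j(t-h)-\tfrac2\pi\arcsin\rho_{ij}(h)\Big|\le C\big(\Delta_{i,t}^2+\Delta_{j,t-h}^2+T^{-2}\big).$$

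The Lipschitz property gives concentration however large the drift is.

**Lemma 3.3.** *Let $\mathcal P$ be a set of times disjoint from $\mathcal P+H$. Put $\sigma=(\sigma_i(t))_{i\le n,\,t\in\mathcal P}$ and $\mu=\mathbb E\sigma$. For every matrix $K$ and $z>0$, with probability at least $1-4e^{-z}$,*
$$|\sigma^\top K\sigma-\mathbb E\sigma^\top K\sigma|\le C\big(\|K\|_F+\|(K+K^\top)\mu\|\big)\sqrt z+C\|K\|z .$$

*Proof.* The three lemmas are proved in Section 7.1.

## 4 Consistency and optimality of Local Copula-Granger

We first show that the estimator of [2] must be changed even when $\nu=0$.

**Proposition 4.1.** *Fix $n\ge2$ and $L=1$. Let $X=Z$ consist of independent unit-variance AR(1) series with coefficient $1/2$. Run Copula-Granger with the Winsorization level and penalty of [2, Theorem 4.1]. With probability tending to one, its estimate of each own-lag coefficient is at most $\frac12-cT^{-1/4}(\log T)^{-3/2}$.*

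*Proof.* Clipping attenuates the autocorrelation. The calculation is in Section 7.2.

The population design in this example is orthogonal, so [2, Theorem 4.1] would give an error of $O_P(T^{-1/2})$. That theorem therefore does not hold as stated.

Our method takes $\kappa,s,\nu,H,\delta$ as inputs and has three steps.

**(i) Local correlations.** Let $\bar q=\lceil\kappa^2\log(T/\Lambda)\rceil$. Take successive time blocks $q=1,\dots,\bar q$ of lengths $\lfloor\frac T6(q^{-2}+\bar q^{-1})\rfloor$, with gaps of $\lfloor T/(2\bar q)\rfloor$ between them. They fit in $\{1,\dots,T\}$. Cut each block into segments of length $2H$ and discard the remainder.

Let $\mathcal P_q$ be the union of the first halves of the segments in block $q$. Put $\mathcal T_q=\{t:t-L,\dots,t+L\in\mathcal P_q\}$ and $N_q=|\mathcal T_q|$. For $|h|\le L$ define
$$\hat\tau^q_{ij}(h)=\frac1{N_q}\sum_{t\in\mathcal T_q}\sigma_i(t)\sigma_j(t-h),\qquad \hat\rho^q_{ij}(h)=\sin\big(\tfrac\pi2\hat\tau^q_{ij}(h)\big).$$
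The covariance $\Gamma$ of $(Z(t),\dots,Z(t-L))$ has entries $\Gamma_{(i,l),(j,l')}=\rho_{ij}(l'-l)$. Define $\hat\Gamma_q$ in the same way from $\hat\rho^q$.

**(ii) Regression on a set.** Fix a target $j$. Let $\Sigma$ be the covariance of the $d$ lagged variables and $\gamma$ their covariance with $Z_j(t)$. Let $\hat\Sigma_q,\hat\gamma_q$ be the corresponding parts of $\hat\Gamma_q$. Given $A\subseteq\{1,\dots,d\}$ and an accuracy $\varepsilon\in[\sqrt{\Lambda/T},1)$, put $Q=\lceil2\kappa^2\log(1/\varepsilon)\rceil\le\bar q$ and $v_Q=0$. For $q=Q,\dots,1$ compute
$$w_{q-1}=v_q+\kappa^{-1}(\hat\gamma_q-\hat\Sigma_qv_q),\qquad v_{q-1}=P_Aw_{q-1}. \tag{4.1}$$
Return $\hat\psi_\varepsilon(A)=w_0$. On $A$ this vector estimates regression coefficients. Off $A$ it estimates scaled covariances with the residual.

**(iii) Selection.** Put $J=\lceil8\kappa^2\log(7\kappa)\rceil$, $a=\min\{d,(8J+9)s\}$ and
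$$\varepsilon_k=\sqrt{(4J+12)(\ell(k)+\Lambda)/T}+a\nu^2,\qquad\eta_k=2C_1\varepsilon_k,$$
where $C_1$ is the constant of Proposition 7.1. A *round* $(k,\eta)$ updates $A$ as follows.

1. Repeat $J$ times: add the $2k$ indices outside $A$ at which $|\hat\psi_{\varepsilon_k}(A)|$ is largest, or all of them if fewer remain.
2. Compute $v=P_A\hat\psi_{\varepsilon_k}(A)$ and replace $A$ by $\{u:|v_u|>18\kappa^2\eta/\sqrt k\}$.

Let $k_0$ be the power of two in $[2s,4s)$, and let $r_0\ge0$ be the least integer with $2^{r_0}\eta_{k_0}\ge1$. Starting from $A=\emptyset$, run the rounds $(k_0,2^r\eta_{k_0})$ for $r=r_0,\dots,0$. Call the last vector $v$ so far $\hat\beta_j$. Continue with the rounds $(k,\eta_k)$ for $k=k_0/2,k_0/4,\dots,1$, and call the final set $\hat S_j$. The running time is polynomial in $n,L,T$.

**Theorem 4.1.** *There are $c_0,C>0$, depending only on $\kappa$, with the following property. Consider a drifting G-NPN model with drift at most $\nu$ at lag $H$, and suppose*
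$$L^2s\Lambda\le c_0T,\qquad Ls\nu^2\le c_0,\qquad \frac{L\log T}{c_0}\le H\le\frac{c_0T}{\log T}. \tag{4.2}$$
*Then, with probability at least $1-\delta$, the following hold for all $j$.*

*(a) The estimate satisfies*
$$\|\hat\beta_j-\beta_j\|\le C\left(\sqrt{\frac{s\log(enL/s)+\log(1/\delta)}T}+s\nu^2\right).$$

*(b) If every nonzero entry of $\beta_j$ has magnitude at least $C(\sqrt{\Lambda/T}+s\nu^2)$, then $\hat S_j=S_j$.*

*Proof.* See Section 7.3. Each step of (4.1) uses a fresh block, so the sampling error in a fixed coordinate does not grow with $|A|$. Each round of the second phase halves a bound on the number of wrong indices, which shrinks the union bound needed in the next round.

Let $\mathcal M$ be the class of all drifting G-NPN models with given $n,L,s,\kappa,H,\nu$.

**Theorem 4.2.** *Let $s\le n/8$ and $1\le H<T$. There is an absolute constant $c>0$ such that the following hold.*

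*(a) If $T\ge Ls\log d$, then for every estimator some model in $\mathcal M$ gives, with probability at least $1/4$,*
$$\|\hat\beta_1-\beta_1\|\ge c\Big(\sqrt{s\log(enL/s)/T}+\min\{s\nu^2,1\}\Big).$$

*(b) If $T\ge L\log d$, then every selector has $\mathbb P[\hat S_1\ne S_1]\ge1/4$ on some model in $\mathcal M$ whose nonzero coefficients all have magnitude at least*
$$c\Big(\sqrt{\log d/T}+\min\{s\nu^2,\nu^{2/3}\}\Big).$$

*Proof.* Section 7.4 constructs two different graphs that one weak hidden confounder makes indistinguishable.

**Corollary 4.1.** *Fix $L$ and $\kappa$, and let constants depend on both. Let $s\le n/8$, and let $H$ be as in (4.2).*

*(a) For $T\ge Cs\log n$, the minimax estimation rate in probability is $\sqrt{s\log(en/s)/T}+\min\{s\nu^2,1\}$.*

*(b) For $T\ge C\log n$, the smallest lower bound $\lambda$ on the nonzero coefficient magnitudes under which all supports can be recovered with probability $1-1/d$ is of order*
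$$\sqrt{\log n/T}+\min\{s\nu^2,\nu^{2/3}\}.$$

*Both are attained in polynomial time.*

*Proof.* Theorem 4.2 gives the lower bounds. For the upper bounds take $\delta=1/d$, and note that $\|\beta_j\|^2\le\kappa\beta_j^\top\Sigma\beta_j\le\kappa$. In (a), use Theorem 4.1 if $Ls\nu^2\le c_0$ and the zero estimator otherwise.

In (b), let $\lambda$ be at least $C'$ times the displayed quantity. Each row has at most $s'=\min\{s,\lfloor\kappa/\lambda^2\rfloor\}$ nonzero entries. If $s'=0$, the graph is empty. Otherwise
$$\lambda\le\sqrt\kappa,\qquad s'\log n/T\le\kappa/C'^2,\qquad s'\nu^2\le\lambda\max\{1/C',\kappa/C'^3\}.$$
For large $C'$, Theorem 4.1(b) applies with sparsity $s'$. ∎

**Remarks.** 1. At $\nu=0$, Theorem 4.1(a) delivers the rate announced in [2], with $\log(enL/s)$ in place of $\log(nL)$. The same rate persists while $\nu^4\lesssim\log(enL/s)/(sT)$.

2. Hidden variables can make every method inconsistent [2, Proposition 4.1]. Corollary 4.1 quantifies this for the present model: when $s\log n/T\to0$, uniformly consistent estimation is possible exactly when $s\nu^2\to0$.

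3. Fresh samples in each iteration are familiar from the golfing scheme [12]. Step (iii) draws on greedy selection with pruning [21, 25] and on scheduled thresholds [20].

## 5 Examples

We report no experiments. Instead we compute the guarantees in four settings, with $L$ fixed and, except in the second, $H\asymp\log T$.

**Abrupt changes.** Suppose each series changes its transformation at most $m$ times, arbitrarily and at unknown times. Then $\nu^2\le mH/T$. The stationary estimation rate survives up to $m\asymp\sqrt{T\log(en/s)/s}/\log T$ changes per series, without locating any of them. This covers Example 3.1.

**Seasonality.** If $g_{i,t}$ is periodic in $t$ and an admissible $H$ is a multiple of the period, then $\nu=0$. The variation within a period is unrestricted.

**A hidden co-parent.** Add an unobserved input, independent of the innovations, to the right side of (2.1). By linearity the state becomes $Z(t)+\mu(t)$, where $\mu$ is the filtered input. If we observe $g_i(Z_i(t)+\mu_i(t))$, then by (3.1) the squared drift is at most
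$$\max_i\frac1{4T}\sum_t\big(\mu_i(t+H)-\mu_i(t)\big)^2 .$$
Only the increments of the hidden effect matter. It may be large and may reach every series.

**Rough trends.** Suppose $\Delta(F_{i,t},F_{i,t'})\le(|t-t'|/T)^\alpha$ with $0<\alpha\le1$. The drift term is then at most $Cs(\log T/T)^{2\alpha}$. Section 7.4 gives the lower bound $c\min\{1,sT^{-2\alpha}/\log T\}$ for this class. Let $s\asymp T^p$ with $0\le p<1$, and let $n\ge8s$ grow at most polynomially in $T$. Then the stationary rate is attainable if $\alpha>(1+p)/4$ and unattainable if $\alpha<(1+p)/4$.

## 6 Conclusion

We extended Copula-Granger inference to time-varying transformations and hidden confounders, and found the optimal orders for estimation and for graph recovery. The method needs continuous marginals and upper bounds on $\kappa,s,\nu$, and its constants are not tuned for practice. We do not claim that the powers of $L$ in (4.2) are optimal. Discrete data with drift, and confounders that react to the observed series, remain open.

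## 7 Supplementary Materials

We use three facts about Gaussian covariances.

**(F1)** By Assumption 2.1, the covariance of any finite family of distinct variables $Z_i(t)$ has spectrum in $[\kappa^{-1},\kappa]$. In particular, two distinct variables have correlation at most $1-1/\kappa$ in absolute value.

**(F2)** With $\chi=1-\kappa^{-2}$, we have $\|\rho(h)\|\le\kappa\chi^{|h|/L}$. The argument is in the manner of [8]. By (2.1), $f^{-1}$ is a trigonometric polynomial of degree at most $L$. In the expansion $f=\kappa^{-1}\sum_{k\ge0}(I-\kappa^{-1}f^{-1})^k$, the $k$th power has norm at most $\chi^k$. It contributes to lag $h$ only if $kL\ge|h|$.

**(F3)** Two centered Gaussian laws whose covariances $\Gamma_0,\Gamma_1$ have spectra in $[\kappa^{-1},\kappa]$ are within $C\|\Gamma_0-\Gamma_1\|_F$ in total variation. Indeed, their Kullback–Leibler divergence is $\frac12\sum(x_i-1-\log x_i)\le C\sum(x_i-1)^2$, where $x_i\in[\kappa^{-2},\kappa^2]$ are the eigenvalues of $\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}$. Pinsker's inequality gives the claim.

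### 7.1 Proofs of Section 3

**7.1.1 Proof of Lemma 3.1.** We use Minty's rotation of a monotone graph [19]. Write $g=g_{i,t}$ and $\tilde g=g_{i,t+H}$, and consider
$$E=\big\{(D,M):g\big((M+D)/\sqrt2\big)>\tilde g\big((M-D)/\sqrt2\big)\big\}.$$
By monotonicity, $E$ is closed under adding any $(x,x')$ with $x\ge|x'|$. Hence $\zeta(m)=\inf\{D:(D,m)\in E\}$ satisfies $\zeta(m')\le\zeta(m)+|m-m'|$. So $\zeta$ is 1-Lipschitz or identically infinite. The event $D=\zeta(M)$ is null, which gives the representation of $\sigma_i(t)$.

Suppose $\zeta(m)>0$. Put $y=m/\sqrt2$ and take $0<u<\min\{1,\zeta(m)\}/\sqrt2$. Then $g(y+u)\le\tilde g(y-u)$. At $x=g(y+u)$ we therefore have
$$F_{i,t}(x)=\Phi(y+u),\qquad F_{i,t+H}(x)\le\Phi(y-u).$$
Using upper tails if $y\ge0$ and lower tails otherwise,
$$\Delta_{i,t}\ge\sqrt{\bar\Phi(|y|-u)}-\sqrt{\bar\Phi(|y|)}\ge cu\sqrt{\bar\Phi(|y|)}.$$
The last step holds because $\phi/\bar\Phi$ is bounded below on $[-1,\infty)$. If $\zeta(m)<0$, exchange the roles of $g$ and $\tilde g$. In all cases,
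$$\min\{1,\zeta(m)^2\}\le C\Delta_{i,t}^2/\bar\Phi(|m|/\sqrt2).$$
Finally, $\phi(m)/\bar\Phi(|m|/\sqrt2)\le C(1+|m|)e^{-m^2/4}$ is integrable. ∎

**7.1.2 Proof of Lemma 3.2.** The second claim is trivial if $(j,h)=(i,0)$, so assume otherwise. Consider the pair $(Z_i(t),Z_j(t-h))$ and its shift by $H$. By (F2), the cross-covariances are at most $\kappa\chi^{H/(2L)}\le\kappa T^{-2}$ in absolute value. By (F3), we may treat the two pairs as independent at a cost of $CT^{-2}$.

The rotated pairs $(D_1,D_2)$ and $(M_1,M_2)$ are then independent. Each has unit variances and correlation $\rho=\rho_{ij}(h)$. Put
$$\Upsilon(y_1,y_2)=\mathbb E\operatorname{sign}(D_1-y_1)\operatorname{sign}(D_2-y_2).$$
Sheppard's formula gives $\Upsilon(0)=\frac2\pi\arcsin\rho$. Since $\Upsilon(-y)=\Upsilon(y)$, its gradient vanishes at zero. Its second derivatives are bounded on $[-1,1]^2$, uniformly in $|\rho|\le1-1/\kappa$, and $|\Upsilon|\le1$. Thus, also for infinite arguments,
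$$|\Upsilon(y)-\Upsilon(0)|\le C\big(\min\{1,y_1^2\}+\min\{1,y_2^2\}\big).$$
Substitute $y=(\zeta_{i,t}(M_1),\zeta_{j,t-h}(M_2))$, take expectations and apply Lemma 3.1. The bound on the mean follows in the same way from $|\mathbb E\operatorname{sign}(D_1-y_1)|\le\min\{1,|y_1|\}$ and Cauchy–Schwarz. ∎

**7.1.3 Proof of Lemma 3.3.** A vector $V$ has *convex concentration* with constant $b$ if $\mathbb P[|\varphi(V)-\mathbb E\varphi(V)|\ge x]\le2e^{-x^2/b^2}$ for all $x>0$ and all convex 1-Lipschitz $\varphi$. We use two published results.

- A vector of independent variables in $[-1,1]$ has this property with an absolute constant [22].
- If $V$ is centered and has this property, then $|V^\top KV-\mathbb EV^\top KV|\le Cb^2(\|K\|_F\sqrt z+\|K\|z)$ with probability at least $1-2e^{-z}$ [1].

It suffices to prove convex concentration for $\sigma$ with $b\le C$. The lemma then follows by applying the second result to $\sigma-\mu$ and the definition to the linear term $\mu^\top(K+K^\top)(\sigma-\mu)$.

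We split off independent Gaussian noise, following Barber and Kolar [3]; see also [27]. Signs with infinite $\zeta$ are constant and can be dropped. The pairs $(t,t+H)$ are disjoint, so the vector $(D,M)$ of all rotated coordinates has covariance spectrum in $[\kappa^{-1},\kappa]$. We may therefore write $D=W+\kappa^{-1/2}\xi$, where $\xi$ is standard normal and independent of the Gaussian vector $(W,M)$, whose covariance is at most $\kappa I$. Then
$$\sigma=\operatorname{sign}(Y+\xi),\qquad Y_u=\sqrt\kappa\,(W_u-\zeta_u(M_u)),$$
and $Y$ is a $\sqrt{2\kappa}$-Lipschitz function of $(W,M)$.

Fix a convex 1-Lipschitz $\varphi$ and set $\Psi(y)=\mathbb E\varphi(\operatorname{sign}(y+\xi))$. Given $Y$, the signs are independent, so $\varphi(\sigma)-\Psi(Y)$ is subgaussian with an absolute constant.

We show that $\Psi$ is 2-Lipschitz. Choose a subgradient $p(\sigma)$ of $\varphi$ at each vertex of the cube, so that $\|p(\sigma)\|\le1$. Let $\sigma^{u\pm}$ be $\sigma$ with coordinate $u$ set to $\pm1$. Convexity gives
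$$2p_u(\sigma^{u-})\le\varphi(\sigma^{u+})-\varphi(\sigma^{u-})\le2p_u(\sigma^{u+}).$$
Also $\phi(x)^2\le\min\{\Phi(x),\bar\Phi(x)\}$, by Cauchy–Schwarz applied to $\phi(x)=\mathbb E\xi_u\mathbf 1\{\xi_u>|x|\}$. With expectations taken at $Y=y$, we have $\partial_u\Psi=\phi(y_u)\mathbb E[\varphi(\sigma^{u+})-\varphi(\sigma^{u-})]$. Hence
$$(\partial_u\Psi)^2\le4\,\mathbb E\big[\Phi(y_u)p_u(\sigma^{u+})^2+\bar\Phi(y_u)p_u(\sigma^{u-})^2\big]=4\,\mathbb Ep_u(\sigma)^2 .$$
Summing over $u$ gives $\|\nabla\Psi\|\le2$. By Gaussian concentration, $\Psi(Y)-\mathbb E\Psi(Y)$ is subgaussian with constant $C$. Adding the two parts completes the proof. ∎

### 7.2 Proof of Proposition 4.1

The Winsorization level is $\delta_T\asymp T^{-1/4}(\log T)^{-1/2}$. Let $y=\Phi^{-1}(1-\delta_T)$, and let $w$ clip its argument to $[-y,y]$.

For a stationary Gaussian sequence with summable covariances, $\sup|\hat F-\Phi|=O_P(T^{-1/2})$ [7]. This is $o_P(\delta_T)$. Since $(\Phi^{-1})'(u)\le C/\min\{u,1-u\}$, the mean squared difference between the Winsorized scores and $w(Z_i(t))$ is
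$$O_P(T^{-1})\cdot\frac1T\sum_t\max\{\delta_T,\bar\Phi(|Z_i(t)|)\}^{-2}=O_P\big((T\delta_T)^{-1}\big)=o_P(T^{-2/3}).$$

The remaining errors are $O_P(T^{-1/2})$. They come from rescaling by the sample mean and standard deviation, from the Lasso penalty of order $\sqrt T$, and from the sample second moments of $w(Z)$. These moments have variance $O(1/T)$ by the Gaussian Poincaré inequality.

Let $w_k$ be the orthonormal Hermite coefficients of the odd function $w$. The population Gram matrix is $(\sum w_k^2)I$, which tends to $I$. So the estimated own-lag coefficient is
$$\frac{\sum_kw_k^22^{-k}}{\sum_kw_k^2}+o_P(T^{-1/3})\le\frac12-\frac38\sum_{k\ge3}w_k^2+o_P(T^{-1/3}).$$
Now $w_1=1-2\delta_T$, so for a standard normal $\xi$,
$$\sum_{k\ge3}w_k^2=2\mathbb E(\xi-y)_+^2-4\delta_T^2\ge2y^{-2}\bar\Phi(y+1/y)-4\delta_T^2\ge c\,\delta_T/\log T$$
for large $T$. This dominates $T^{-1/3}$. ∎

### 7.3 Proof of Theorem 4.1

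**7.3.1 Independent blocks.** For small $c_0$, (4.2) ensures that $H\ge4L$ and that every block has length at least $2H$. Hence
$$N_q\ge cT\max\{q^{-2},\bar q^{-1}\}. \tag{7.1}$$

By (F2) and (F3), the joint law of the blocks is within $CnT\chi^{T/(2\bar qL)}$ of the product of their laws in total variation. With $x=T/\Lambda\ge L^2/c_0$, we have
$$\frac T{\bar qL\Lambda}\ge\frac{c\sqrt x}{\log x},\qquad\frac T{\bar qL\log T}\ge\frac c{c_0^2}.$$
Both ratios are arbitrarily large for small $c_0$, so the distance is at most $\delta/4$. From now on we take the blocks to be independent.

**7.3.2 Error of one block.** Write $\bar\tau^q=\mathbb E\hat\tau^q$. A single $\hat\tau^q_{ij}(h)$ is a quadratic form in the signs with $\|K\|\le1/N_q$ and $\|K\|_F+\|(K+K^\top)\mu\|\le3/\sqrt{N_q}$. Its deviation is at most $2$, so Lemma 3.3 bounds the deviation by $C\sqrt{z/N_q}$. Take $z=6q\Lambda$ and a union bound over at most $3d^2$ entries. The event
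$$\mathcal G_q=\Big\{\max_{i,j,h}|\hat\tau^q_{ij}(h)-\bar\tau^q_{ij}(h)|\le Cq^{3/2}\sqrt{\Lambda/T}\Big\}$$
fails with probability at most $2^{-q}\delta/4$. Put $\mathcal G=\bigcap_q\mathcal G_q$.

For $y=(y_0,\dots,y_L)\in\mathbb R^{n(L+1)}$ define $\|y\|_*=\sup_\omega\|\sum_ly_le^{-\mathrm il\omega}\|$. Parseval's identity gives $\|y\|\le\|y\|_*$. The next two results assume, for a constant $c_1\le1$, that
$$L^2a\Lambda\le c_1T,\qquad\sqrt{\Lambda/T}+a\nu^2\le\varepsilon\le c_1/L. \tag{7.2}$$

**Lemma 7.1.** *Fix $z>0$ and vectors $x,y$ with at most $2a$ nonzero entries each. On $\mathcal G_q$, outside an event of probability at most $4e^{-z}$,*
$$|x^\top(\hat\Gamma_q-\Gamma)y|\le C\|x\|\|y\|_*\Big(\sqrt{z/N_q}+Lz/N_q+q^5\varepsilon\Big).$$
*The constant does not depend on $c_1$.*

*Proof.* Normalize $\|x\|=\|y\|_*=1$. Lemma 3.2 and (7.1) give $|\sin(\frac\pi2\bar\tau)-\rho|\le C(q^2\nu^2+T^{-2})$ for every entry. We also have $\sin(u+v)=\sin u+v\cos u+O(|\sin u|v^2+|v|^3)$. Hence, on $\mathcal G_q$,
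$$\hat\rho-\rho=\tfrac\pi2\cos(\tfrac\pi2\bar\tau)(\hat\tau-\bar\tau)+O\Big(q^2\nu^2+T^{-2}+|\rho|\,q^3\tfrac\Lambda T+q^{9/2}\big(\tfrac\Lambda T\big)^{3/2}\Big).$$
Now $\|x\|_1\|y\|_1\le2a$. Columns of $\Gamma$ have norm at most $\kappa$, so $\sum_{u,v}|x_u\Gamma_{uv}y_v|\le\kappa\sqrt{2a}$. Since $a\Lambda\le T$, the remainder contributes at most $Cq^5\varepsilon$.

For the linear part put $r_{ijh}=\sum_lx_{(i,l)}y_{(j,l+h)}$. By Parseval, $\sum r_{ijh}^2\le\|x\|^2\|y\|_*^2=1$. The linear part equals $\sigma^\top K\sigma-\mathbb E\sigma^\top K\sigma$, where the nonzero entries of $K$ are
$$K_{(i,t),(j,t-h)}=\frac\pi{2N_q}\,r_{ijh}\cos\big(\tfrac\pi2\bar\tau^q_{ij}(h)\big),\qquad t\in\mathcal T_q .$$
Thus $\|K\|_F\le C/\sqrt{N_q}$ and $\|K\|\le C\sum_h\|r_{\cdot\cdot h}\|_F/N_q\le C\sqrt L/N_q$.

The matrix $K$ involves at most $4a$ series. For each of them, Lemma 3.2 gives $\sum_t\mu_i(t)^2\le C(T\nu^2+T^{-3})$. Therefore
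$$\|(K+K^\top)\mu\|\sqrt z\le C\sqrt{\frac{Lz}{N_q}}\sqrt{\frac{a(T\nu^2+T^{-3})}{N_q}}\le C\Big(\frac{Lz}{N_q}+q^2\varepsilon\Big).$$
Lemma 3.3 completes the proof. ∎

**7.3.3 Regression on a fixed set.** Fix $j$ and drop it from the notation. We have $\gamma=\Sigma\beta$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $b(A)$ minimize $\|\beta-b\|_\Sigma$ over vectors supported on $A$, and put
$$R(A)=\|\beta-b(A)\|_\Sigma,\qquad\psi(A)=b(A)+\kappa^{-1}\Sigma(\beta-b(A)).$$
The normal equations give $P_A\psi(A)=b(A)$. Also $R(A)\le1$, $\|b(A)\|\le\sqrt\kappa$ and $\|\beta-b(A)\|\le\sqrt\kappa R(A)$.

**Proposition 7.1.** *There are $c_1,C_1>0$, depending only on $\kappa$, such that the following holds under (7.2). Fix sets $A,V$ of size at most $a$. On $\mathcal G$, outside an event of probability at most $16e^{-T\varepsilon^2}$,*
$$\|P_V(\hat\psi_\varepsilon(A)-\psi(A))\|\le C_1\big(1+\sqrt LR(A)\big)\big(\varepsilon+\sqrt{|V|/T}\big).$$

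*Proof.* Write $b,\psi,R$ for the values at $A$. Let $\theta(v)=(\mathbf 1_j,-v)\in\mathbb R^{n(L+1)}$, where $\mathbf 1_j$ is the $j$th unit vector of $\mathbb R^n$. The filter $\theta(\beta)$ maps $Z$ to the white noise $\epsilon_j$, whose variance is at most one. Since $f\succeq\kappa^{-1}I$, this gives $\|\theta(\beta)\|_*\le\sqrt\kappa$. By the triangle inequality and Cauchy–Schwarz,
$$\|\theta(v)\|_*\le\sqrt\kappa(1+\sqrt LR)+\sqrt L\|v-b\|. \tag{7.3}$$

Let $\xi_q$ be the last $d$ coordinates of $(\hat\Gamma_q-\Gamma)\theta(v_q)$. Put $G=(I-\Sigma/\kappa)P_A$, so that $\|G\|\le\chi$. The recursion (4.1) becomes
$$w_{q-1}-\psi=G(v_q-b)+\xi_q/\kappa,\qquad v_{q-1}-b=P_A(w_{q-1}-\psi). \tag{7.4}$$

*Noise.* We have $T/\Lambda\ge L^2a/c_1$ and $L,a\le d$, and $\log x/x$ decreases for $x\ge e$. So for $c_1\le1/e$, (7.1) gives
$$\frac{L^2a}{N_q}\le\frac{CL^2a}\Lambda\cdot\frac{\log(T/\Lambda)}{T/\Lambda}\le\frac{Cc_1\log(L^2a/c_1)}\Lambda\le Cc_1\log(e/c_1). \tag{7.5}$$
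Take $c_1$ small enough that this is at most one.

Let $\Pi$ be the orthogonal projection onto a fixed subspace of dimension $m\le a$ whose vectors are supported on $A\cup V$. The vector $v_q$ depends only on blocks $q+1,\dots,Q$. Condition on them, and apply Lemma 7.1 with $z=2m+qT\varepsilon^2$ on a $\frac12$-net of the unit sphere of the subspace, of size at most $5^m$. Use (7.1), (7.5) and $L\varepsilon\le1$. On $\mathcal G_q$, outside an event of probability at most $4e^{-qT\varepsilon^2}$,
$$\|\Pi\xi_q\|\le C\|\theta(v_q)\|_*\big(\sqrt{m/N_q}+q^5\varepsilon\big). \tag{7.6}$$
For each $q\le Q$ we apply this to two deterministic subspaces: the range of $P_A$ and the row space of $P_VG^{q-1}$. The total failure probability is at most $16e^{-T\varepsilon^2}$.

*Stability.* The quantity $\sqrt LQ^5\varepsilon\le Q^5\sqrt\varepsilon$ tends to zero with $c_1$. By (7.5) and (7.6), a small enough $c_1$ therefore gives
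$$\|P_A\xi_q\|\le\|\theta(v_q)\|_*/(2\kappa\sqrt L).$$
Put $\chi_1=1-1/(2\kappa^2)$. By (7.3) and (7.4),
$$\sqrt L\|v_{q-1}-b\|\le\chi_1\sqrt L\|v_q-b\|+(1-\chi_1)\sqrt\kappa(1+\sqrt LR).$$
Iterating from $v_Q=0$ and using (7.3) again,
$$\|\theta(v_q)\|_*\le C\big(1+\sqrt LR+\sqrt L\chi_1^{Q-q}\big).$$

*Final error.* Unrolling (7.4) gives $w_0-\psi=-G^Qb+\kappa^{-1}\sum_{q=1}^QG^{q-1}\xi_q$. The matrix $P_VG^{q-1}$ has rank at most $|V|$ and norm at most $\chi^{q-1}$. Hence
$$\|P_V(w_0-\psi)\|\le\sqrt\kappa\chi^Q+C\big(\varepsilon+\sqrt{|V|/T}\big)\sum_{q=1}^Qq^5\chi^{q-1}\big(1+\sqrt LR+\sqrt L\chi_1^{Q-q}\big).$$
The claim follows from $\chi^Q\le\chi_1^Q\le\varepsilon\le1/L$ and $\sum_qq^5(\chi/\chi_1)^q\le C$. ∎

**7.3.4 A uniform event.** The function $\ell$ is increasing, $k\le\ell(k)\le k\Lambda$, and $\ell(mk)\le m\ell(k)$ for $m\ge1$. At most $e^{2\ell(k)}$ subsets of $\{1,\dots,d\}$ have size at most $k$.

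Choose $c_0$ so small that, for all $k\le k_0$, (7.2) holds with $\varepsilon=\varepsilon_k$ and $\sqrt L\eta_k\le1/(8\kappa^{3/2})$. For each dyadic $k\le k_0$, consider the pairs $(A,V)$ with $|A\triangle S|\le2(J+1)k$ and $|V|\le2k$. Both sets have size at most $a$, and there are at most $e^{(4J+8)\ell(k)}$ such pairs. Proposition 7.1 fails for some $j,k,A,V$ with probability at most
$$16n\sum_ke^{-4\ell(k)-12\Lambda}\le\delta/4 .$$

Let $\|x\|_{(m)}$ be the Euclidean norm of the $m$ entries of $x$ largest in magnitude, and note that $\sqrt{2k/T}\le\varepsilon_k$. Adding the failure probabilities from Sections 7.3.1 and 7.3.2, we obtain the following with probability at least $1-\delta$ under the original law. For all $j$ and all dyadic $k\le k_0$,
$$\|\hat\psi_{\varepsilon_k}(A)-\psi(A)\|_{(2k)}\le\eta_k+\frac{R(A)}{8\kappa^{3/2}}\quad\text{whenever }|A\triangle S|\le2(J+1)k. \tag{7.7}$$
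The rest of the proof is deterministic.

**Lemma 7.2.** *Assume (7.7). Suppose a round $(k,\eta)$ with $\eta\ge\eta_k$ starts from a set with $|A\triangle S|<2k$ and $R(A)\le54\kappa^{5/2}\eta$. Suppose also that at most $k/2$ nonzero entries of $\beta$ have magnitude at most $36\kappa^2\eta/\sqrt k$. Then the round's vector $v$ and output set $A'$ satisfy*
$$\|v-\beta\|_{(2k)}\le9\kappa^2\eta,\qquad|A'\triangle S|<k,\qquad R(A')\le27\kappa^{5/2}\eta .$$

*Proof.* Every set visited while adding indices is covered by (7.7) and has $|S\setminus A|\le2k$. The vector $\Sigma(\beta-b)$ vanishes on $A$, and $\beta-b$ vanishes off $A\cup S$. Thus
$$R^2=\kappa\,(P_{S\setminus A}\psi)^\top(\beta-b)\le\kappa^{3/2}\|P_{S\setminus A}\psi\|\,R .$$

Suppose $R\ge8\kappa^{3/2}\eta$. Then the error in (7.7) is at most $R/(4\kappa^{3/2})$. The added set $V$ satisfies $\|P_V\hat\psi\|\ge\|P_{S\setminus A}\hat\psi\|$, so $\|P_V\psi\|\ge R/(2\kappa^{3/2})$. It follows that
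$$R(A\cup V)^2\le\|\beta-b-P_V\psi\|_\Sigma^2\le R^2-\kappa\|P_V\psi\|^2\le\Big(1-\frac1{4\kappa^2}\Big)R^2 .$$
Adding indices never increases $R$. By the choice of $J$, the additions end with $R\le8\kappa^{3/2}\eta$. Then (7.7) gives
$$\|v-\beta\|_{(2k)}\le2\eta+\sqrt\kappa R\le9\kappa^2\eta .$$

Let $\lambda=18\kappa^2\eta/\sqrt k$. By the last bound, fewer than $k/2$ coordinates have $|v_u-\beta_u|\ge\lambda$. Every other index in $A'\triangle S$ has $0<|\beta_u|\le2\lambda$. Hence $|A'\triangle S|<k$. Finally,
$$R(A')\le\sqrt\kappa\|P_{S\setminus A'}\beta\|\le\sqrt\kappa(\sqrt k\lambda+9\kappa^2\eta)=27\kappa^{5/2}\eta.\qquad∎$$

**7.3.5 Completion.** The first round meets the starting conditions of Lemma 7.2, because $|S|\le k_0/2$ and $R(\emptyset)\le1\le\eta$. From one round to the next, $k$ and $\eta$ each fall by at most a factor of two. So the conclusions of one round supply the starting conditions of the next.

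While $k=k_0$, the condition on small entries holds because $|S|\le k_0/2$. In round $(k_0,\eta_{k_0})$, the vector $v-\beta$ has at most $2(J+2)k_0$ nonzero entries. Therefore
$$\|\hat\beta-\beta\|\le9\kappa^2\sqrt{J+2}\,\eta_{k_0}.$$
This proves (a), since $\ell(k_0)+\log(ed)\le Cs\log(ed/s)$.

For (b), note that $\eta_k/\sqrt k\le\eta_1\le C(\sqrt{\Lambda/T}+s\nu^2)$. If all nonzero entries exceed $36\kappa^2\eta_1$ in magnitude, Lemma 7.2 applies in every round. The last round gives $|\hat S\triangle S|<1$. ∎

### 7.4 Proof of Theorem 4.2

A sum of two terms is at most twice their maximum, so we treat the terms separately.

**7.4.1 The sampling term.** Take identity transformations. Let $Z_2,\dots,Z_n$ be independent standard white noises. They supply $d'=(n-1)L\ge4s$ lagged regressors. By [18, Lemma 4.10], there is a set $\Theta\subset\{0,1\}^{d'}$ of vectors with $s$ ones, pairwise Hamming distances at least $s/2$, and $\log|\Theta|\ge cs\log(d'/s)$. If $|\Theta|<4$, replace it by four vectors with disjoint supports.

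Define $\lambda>0$ by $s\lambda^2=\log|\Theta|/(16T)$. For $\beta\in\lambda\Theta$, let $Z_1(t)$ have coefficients $\beta$ on these regressors and an independent innovation of variance $1-\|\beta\|^2$. Since $\log|\Theta|\le s\log d$, we have $L\|\beta\|^2\le1/16$. Hence $\|f-I\|\le\frac14+\frac1{16}$, and the model lies in $\mathcal M$.

Even if the presample regressors are revealed, the divergence between two such models is
$$\frac{T\|\beta-\beta'\|^2}{2(1-\|\beta\|^2)}\le2Ts\lambda^2=\tfrac18\log|\Theta| .$$
By Fano's inequality, every decoder errs with probability at least $3/8$ on some model. The vectors are at least $\lambda\sqrt{s/2}$ apart, which gives the first term of (a). The same construction with sparsity one gives the first term of (b).

**7.4.2 The drift term.** Assume $\nu>0$. Let the vectors $W(t)=(Z_1(t+1),Z_2(t),\dots,Z_n(t))$ be independent and Gaussian with correlation matrix
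$$K=\begin{pmatrix}1&\gamma^\top\\\gamma&\Omega\end{pmatrix}.$$
Then $Z$ is a VAR(1) whose only nonzero coefficient row is $\beta_1=\Omega^{-1}\gamma$. Its spectral density is unitarily equivalent to $K$.

*Two graphs.* Suppose first that $s\ge3$, and put $m=\lfloor(s-1)/2\rfloor$. Among series $2,\dots,n$, let $\mathbf u,\mathbf v$ be the indicators of two disjoint groups of size $m$, and let $\mathbf o$ indicate one further series. In the orthonormal system $(\mathbf u/\sqrt m,\mathbf v/\sqrt m,\mathbf o)$, set
$$\Omega_x=\begin{pmatrix}1&x&0\\x&1&r\\0&r&1\end{pmatrix},\qquad\gamma=\begin{pmatrix}r\\r\\r^2\end{pmatrix},\qquad r=\frac18 .$$
Let $\Omega_x$ be the identity on the orthogonal complement. For $0\le x\le1/8$, the resulting $K_x$ has unit diagonal and $\|K_x-I\|<1/2$. The coordinates of $\Omega_x^{-1}\gamma$ are
$$b_1=\frac{r(1-x)}{1-x^2/(1-r^2)},\qquad b_2=r-\frac{xb_1}{1-r^2},\qquad b_3=\frac{rxb_1}{1-r^2}.$$
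Thus $b_1,b_2\ge1/16$ and $b_3\ge x/128$, while $b_3=0$ at $x=0$.

Take $x=\min\{m\nu^2,1/8\}$. The rows given by $K_0$ and $K_x$ are $s$-sparse, have different supports, and are at least $x/128$ apart. Their nonzero entries are at least $\min\{1/(16\sqrt m),x/128\}$.

If $s\le2$, take instead $m=1$ and $\Omega=I$, and let $\mathbf u,\mathbf v$ indicate series 1 and 2. Let $K_x$ give these two coordinates of $W(t)$ correlation $x$, with $x$ defined as before. The same conclusions hold.

*One law for the data.* In both cases $K_x-K_0=w(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top)$, with $w=x/m\le\nu^2$. Therefore
$$K_0+\tfrac w2(\mathbf u+\mathbf v)(\mathbf u+\mathbf v)^\top=K_x+\tfrac w2(\mathbf u-\mathbf v)(\mathbf u-\mathbf v)^\top .$$
Let $U(t)$ be an independent standard Gaussian white noise. Add $\sqrt{w/2}\,(\mathbf u+\mathbf v)U(t)$ to $W(t)$ under $K_0$, and add $\sqrt{w/2}\,(\mathbf u-\mathbf v)U(t)$ under $K_x$. The two observed processes have the same law.

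Given $U$, each is a drifting G-NPN model whose transformations are shifts. By (3.1), its squared drift is at most
$$\frac w{8T}\sum_{t=0}^{T-H}\big(U(t+H)-U(t)\big)^2 .$$
This has mean at most $\nu^2/4$. By Markov's inequality, the conditional model lies in $\mathcal M$ with probability at least $3/4$.

Because the two laws coincide, any estimator has error at least $x/256$ with probability at least $1/2$ under one of the two constructions. It therefore does so with probability at least $1/4$ for some admissible path of $U$. This gives the second term of (a).

The same argument applies to selecting the wrong support. For (b), run it with sparsity $s'=\min\{s,\lfloor\nu^{-4/3}\rfloor\}$. All nonzero coefficients are then at least
$$c\min\{s'^{-1/2},s'\nu^2\}=cs'\nu^2\ge\tfrac c2\min\{s\nu^2,\nu^{2/3}\}.\qquad∎$$

For the rough trends of Section 5, use this construction with $\nu^2=c'T^{-2\alpha}/\log T$. With probability at least $3/4$, $\max_{0\le t\le T}|U(t)|\le C\sqrt{\log T}$. For small $c'$, (3.1) then places any two marginals of a series within $T^{-\alpha}$ of each other. The Hölder condition holds, and the stated lower bound follows.
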